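# Serving the Whole Top-k Curve with One Score Function: Sharp Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** The partial area under the top-$k$ curve (AUTKC) was introduced so that one model could serve every cutoff $k\le K$, and its Bayes optimal score does so. We determine how much of this survives when the model ends in a linear layer whose width does not grow with the number of classes $C$. For any prescribed width $r$, we construct distributions on which every top-$k$ problem is solved exactly at a width $d$ independent of $r$, yet every model of width $r$ loses almost $1-\sin 1\approx 0.1585$ in AUTKC. On similar distributions, every such model loses almost $1/e$ in top-$k$ accuracy at some $k$. The backbone, the weight norms and the training method are unrestricted. Both constants are optimal. Finally, the AUTKC gap can be closed at bounded width exactly when $\min\{K,C/K\}$ is bounded.

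## 1 Introduction

Top-$k$ accuracy is the usual metric when classes are many and ambiguous. A model tuned for one $k$ need not be good for another, and the relevant $k$ may be known only after deployment. Wang et al. [1] address this with AUTKC, the mean of the top-$k$ accuracies over $k\le K$. Two of their results suggest that one model suffices however many classes there are:

- **(a)** A Bayes optimal score for AUTKC orders the $K$ most probable labels correctly, so it is optimal for all $k\le K$ at once.
- **(b)** The factor $\sqrt{C/K}$ in their generalization bound is constant when $K\ge pC$ for a fixed $p>0$.

Result **(a)** ranges over all score functions, whereas a network ends in a linear layer of limited width. The natural strengthening is conditional: if each cutoff can be served at width $d$, then all cutoffs can be served, up to $\epsilon$, at a width depending only on $d$ and $\epsilon$. This is plausible. The optimal top-$k$ sets are nested, about $1/\epsilon$ cutoffs determine the area up to $\epsilon$, and one expects to concatenate their models.

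In Sec. 3 and Sec. 5, we show that **this strengthening fails by a constant, at every width**. On our distributions, a model of bounded width does essentially no better than to test each label against a single cutoff. In Sec. 6, we show that this strategy is always available, which makes the bounds sharp. We also show that the condition in **(b)** marks the boundary of the failure.

Our contributions are the following:

- **Lower bounds.** One model can be forced to lose almost $1-\sin 1$ in area, or almost $1/e$ at its worst cutoff, although each cutoff alone is solved exactly by a far narrower model.
- **Matching constructions.** Width $O(d/\epsilon)$ always achieves the first constant up to $\epsilon$, and width $O(d/\epsilon+\epsilon^{-3})$ achieves the second.
- **A dichotomy.** The worst-case AUTKC gap is $0$ when $\min\{K,C/K\}$ is bounded, and $1-\sin 1$ otherwise.

## 2 Related Work

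### 2.1 TOP-k and AUTKC Optimization

Surrogate losses for a fixed cutoff are studied in [2], [3], [4]. The AUTKC metric, its Bayes optimal scores and the aim of coping with a changing $k$ come from [1].

These works ask which loss to minimize. We ask what any minimizer can represent, so our lower bounds apply to every loss and every sample size.

### 2.2 Width of Embedding Models

Weller et al. [5] relate the width needed for top-$k$ retrieval to sign-rank and margin, and leave aside the case where some errors are allowed. Width $2k$ realizes all top-$k$ sets through cyclic polytopes [6], and the width needed for optimal margins is determined in [7]. Realizing all complete rankings requires width linear in the number of items [8]. For triplet constraints, accuracy can collapse once the width falls below a constant fraction of the true dimension [9].

In our setting every single cutoff is easy. The loss is nevertheless a constant, and it persists when the width exceeds $d$ by an arbitrary factor.

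### 2.3 Sign-Rank and Random Arrays

The closest earlier work is by Lienkaemper [10], who bounds the dimension needed to realize a family of rankings from below by the sign-rank of its threshold sets. Arrays of low sign-rank at every threshold are used as a statistical model in [11]. Sign-rank can grow exponentially under intersection [12], and approximate sign-rank is studied in [13].

We know of no earlier constant-regret separation between one cutoff and many. Our proofs borrow the Danzer–Grünbaum bound on antipodal sets [14], the Dodos–Tyros–Valettas finite form [15] of Kallenberg's representation theorem [16], the polynomial encoding of sign changes [17], and cuttings [18]. The use of Ramsey theory to homogenize a randomized predictor follows Alon et al. [19].

## 3 Preliminaries

### 3.1 Metrics and Models

Let $\mathcal D$ be a distribution on $\mathcal X\times[C]$, where $\mathcal X$ is finite and of any size. Write $\eta(x)_y=\mathbb P[y\mid x]$ and let $1\le K<C$. As in [1], ties count against the true label, so the position of $y$ under a score vector $s$ is $\pi_s(y)=|\{y':s_{y'}\ge s_y\}|$. Define
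$$\mathsf{Acc}_k(f)=\mathbb P[\pi_{f(x)}(y)\le k],\qquad \mathsf{AUTKC}(f)=\frac1K\sum_{k=1}^K\mathsf{Acc}_k(f).$$
A star denotes the maximum over all score functions. Thus $\mathsf{AUTKC}^*=\frac1K\sum_{k\le K}\mathsf{Acc}^*_k$.

**Definition 1 (Width).** The set $\mathcal F_d$ consists of all score functions $f(x)_y=\langle\phi(x),w_y\rangle$, with arbitrary $\phi:\mathcal X\to\mathbb R^d$ and $w_y\in\mathbb R^d$. Its *envelope* is $\mathsf{Env}_d(k)=\max_{f\in\mathcal F_d}\mathsf{Acc}_k(f)$.

A bias costs one more coordinate, and a softmax does not change the ranking. A small generic perturbation of $\phi$ and $w$ removes all ties without lowering any accuracy.

### 3.2 Motivation

We want to separate the difficulty of serving many cutoffs from that of serving one.

**Definition 2 (Solvability).** A distribution is *$d$-solvable* if no $\eta(x)$ has ties and $\mathsf{Env}_d(k)=\mathsf{Acc}^*_k$ for every $k\le C$.

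On such a distribution, the best models for different cutoffs all agree with one underlying ranking. This leads to the question:

> **(Q1)** *Can a single model, of width independent of $C$ and $K$, nearly match them all?*

### 3.3 One Model vs One Model per Cutoff

The answer is negative, both for the area and for the worst cutoff. The proofs are completed in Appendix C.

**Theorem 1.** For every $\epsilon\in(0,1)$ there is $d=O(\epsilon^{-3})$ with the following property. For every $r$ there is $T$ such that, whenever $K\ge T$ and $C\ge TK$, some $d$-solvable distribution on $C$ classes satisfies
$$\mathsf{AUTKC}^*-\mathsf{AUTKC}(f)\ge 1-\sin 1-\epsilon\qquad\text{for all }f\in\mathcal F_r.$$

**Theorem 2.** For every $\epsilon\in(0,1)$ there is $d$ with the following property. For every $r$ there is $T$ such that, whenever $K\ge T$ and $C\ge TK$, some $d$-solvable distribution on $C$ classes satisfies
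$$\max_{k\le K}\big[\mathsf{Acc}^*_k-\mathsf{Acc}_k(f)\big]\ge 1/e-\epsilon\qquad\text{for all }f\in\mathcal F_r.$$
With $1/8$ in place of $1/e$, one can take $d=16$ and restrict the maximum to two fixed cutoffs.

**Remark 1.** For small $\epsilon$, the distributions of Thm. 1 have Bayes AUTKC error below $0.151$, while every $f\in\mathcal F_r$ has error above $0.309$. In both theorems, the optimal models for different $k$ even share their label vectors $w_y$.

## 4 Roadmap for the Lower Bounds

We start from a classical obstruction. Its short proof is recalled in Appendix A.

**Lemma 1 (Danzer–Grünbaum [14]).** Let $w_1,\dots,w_q\in\mathbb R^r$ with $q\ge3$. Suppose that for all $i<j$ some $u$ satisfies $\langle u,w_i\rangle>\langle u,w_l\rangle>\langle u,w_j\rangle$ for every $l\notin\{i,j\}$. Then $q\le2^r$.

Points on a circle allow any label to be placed first, or any label to be placed last. Lem. 1 says that prescribing both at once needs unbounded width. Two challenges separate this from Thm. 1:

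- **(C1)** The lemma forces only one mistake. We need a constant fraction of mistakes, with a constant independent of $r$.
- **(C2)** Meeting (C1) requires weighting the labels differently for each instance. A ranking position, however, counts every label once. The weights must therefore become numbers of labels, without increasing $d$.

## 5 Lower Bounds for Bounded Width

### 5.1 A Robust Obstruction

Fix $m\ge5$ and a set $V=[R+1]$ of *bins*. A smaller bin will stand for a better position.

**Definition 3 (Tame word).** A word $v\in V^m$ is *tame* if there are no indices $\tau_1<\dots<\tau_5$ such that $v_{\tau_2}<v_{\tau_i}<v_{\tau_4}$ for all $i\in\{1,3,5\}$.

Let $\mathcal A$ be the family of $(m-1)$-subsets of $[n]$. Each $a\in\mathcal A$ cuts $[n]$ into $m$ intervals. The *type* of $b\in[n]$ is $\tau(a,b)=1+|\{i\in a:i<b\}|$. A *test* is a tuple $(a,b_1,\dots,b_m)$ with $b_\tau\notin a$ and $\tau(a,b_\tau)=\tau$ for every $\tau$.

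A table $F:\mathcal A\times[n]\to V$ is *$r$-realizable* if there are vectors $u_a,w_b\in\mathbb R^r$ such that
$$F(a,b)<F(a,b')\ \Longrightarrow\ \langle u_a,w_b\rangle>\langle u_a,w_{b'}\rangle.$$

The next lemma settles **(C1)**. Under a suitable distribution of tests, realizable tables earn no more than tame words do. The proof is in Appendix A.

**Lemma 2.** Let $g_1,\dots,g_m:V\to\mathbb R$, and put $g^*=\max_{v\text{ tame}}\sum_\tau g_\tau(v_\tau)$. For all $r\ge1$ and $\delta>0$, there are $n$ and a distribution $\mu$ on tests such that every $r$-realizable $F$ satisfies
$$\mathbb E_\mu\sum_{\tau=1}^m g_\tau\big(F(a,b_\tau)\big)\le g^*+\delta.$$

### 5.2 Turning Weights into Labels

For **(C2)**, we realize arbitrary weights as numbers of zeros in a matrix of rank four. The zeros come from integer points on lines, whose density is controlled by a greatest common divisor. The proof is in Appendix B.

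**Lemma 3 (Lifting).** Let $\nu:\mathcal A\times[n]\to[0,\infty)$ and $\delta>0$. There is $T$ such that, for all $K\ge T$ and $C\ge TK$, one can find

- disjoint finite sets $X_a$ ($a\in\mathcal A$), with union $\mathcal X$, and disjoint sets $Y_b\subseteq[C]$ ($b\in[n]$);
- an integer matrix $\Lambda$ on $\mathcal X\times[C]$ of rank at most $4$, with no zeros outside the columns $\bigcup_bY_b$;
- jointly distributed random elements $\mathbf x_a\in X_a$ and $\mathbf y_b\in Y_b$, one for each $a$ and each $b$,

such that the sets $N_b(x)=\{y\in Y_b:\Lambda(x,y)=0\}$ are nonempty and, for all $a$ and $b$:

(i) every $x\in X_a$ satisfies $\big||N_b(x)|/K-\nu(a,b)\big|\le\delta$;

(ii) the law of $(\mathbf x_a,\mathbf y_b)$ is within total variation distance $\delta$ of the law obtained by drawing $x$ uniformly from $X_a$ and then $y$ uniformly from $N_b(x)$.

**Remark 2.** Property (ii) transfers the hardness. One draw selects a complete copy of $\mathcal A\times[n]$, and each entry of that copy looks like a typical zero of $\Lambda$ in its block.

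### 5.3 From Tame Words to the Top-k Curve

A *profile* gives each type $\tau\in[m]$ a size $\theta_\tau>0$ and a mass $p_\tau\ge0$, with $\sum_\tau p_\tau=1$. We also fix

- *cutoffs* $0=c_0<c_1<\dots<c_R=1$;
- *gains* $1=G_1\ge\dots\ge G_R\ge G_{R+1}=0$;
- *prices* $z_1,\dots,z_R\ge0$ and $z_{R+1}=0$.

The prices are Lagrange multipliers for the limited number of positions in each bin. Write
$$\mathsf W(f)=\sum_{j=1}^R(G_j-G_{j+1})\,\mathsf{Acc}_{\lceil c_jK\rceil}(f),\qquad Z=\sum_{j=1}^R z_j(c_j-c_{j-1}).$$

**Theorem 3.** For all $r$ and $\epsilon>0$ there is $T$ such that, whenever $K\ge T$ and $C\ge TK$, some distribution on $C$ classes has the following properties.

(a) It is $(m+11)$-solvable, with the same label vectors for all $k$.

(b) If $U\subseteq[m]$ and $\sum_{\tau\in U}\theta_\tau\le c_j$, then $\mathsf{Acc}^*_{\lceil c_jK\rceil}\ge\sum_{\tau\in U}p_\tau-\epsilon$.

(c) Every $f\in\mathcal F_r$ satisfies
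$$\mathsf W(f)\le Z+\max_{v\text{ tame}}\sum_\tau\big(p_\tau G_{v_\tau}-\theta_\tau z_{v_\tau}\big)+\epsilon.$$

Repeating one block of types many times makes the maximum easy to bound.

**Corollary 1.** Let $0=h_0\le h_1\le\dots\le h_R=1$ have nonincreasing slopes $(h_\ell-h_{\ell-1})/(c_\ell-c_{\ell-1})$. Suppose that $z_1,\dots,z_R>0$, that $\lambda\ge0$, and that
$$h_\ell G_j-c_\ell z_j\le\lambda\qquad\text{for all }\ell,j\in[R].\tag{1}$$
Let $\epsilon\in(0,1)$ and $d=(R+1)\lceil8R/\epsilon\rceil+11$. For every $r$ there is $T$ such that, whenever $K\ge T$ and $C\ge TK$, some $d$-solvable distribution on $C$ classes satisfies
$$\mathsf{Acc}^*_{\lceil c_jK\rceil}\ge h_j-\epsilon\ \text{ for all } j\in[R],\qquad \mathsf W(f)\le\lambda+Z+\epsilon\ \text{ for all }f\in\mathcal F_r.$$

**Remark 3.** The left side of (1) is the net value of one simple action: test a label against cutoff $\ell$, place it in bin $j$ if it passes, and discard it otherwise. Thms. 1 and 2 follow by choosing the curve $h$ and the prices. Appendix C gives all these proofs.

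## 6 Matching Upper Bounds

It remains to ask:

> **(Q2)** *Can the loss be larger, and when does it disappear?*

### 6.1 One Cutoff per Label

Take $f^1,\dots,f^J\in\mathcal F_d$ and cutoffs $k_1,\dots,k_J$. The set $S_j(x)=\{y:\pi_{f^j(x)}(y)\le k_j\}$ has at most $k_j$ elements. Choose $\vartheta_j(x)$ so that $f^j(x)_y-\vartheta_j(x)$ is positive on $S_j(x)$ and negative elsewhere. Assign each label to a group $\sigma(y)\in[J]$, and define
$$f(x)_y=B^{-\sigma(y)}\big(f^{\sigma(y)}(x)_y-\vartheta_{\sigma(y)}(x)\big).\tag{2}$$
Using one block of coordinates per group shows that $f\in\mathcal F_{J(d+1)}$.

Call $y$ *accepted* at $x$ if $y\in S_{\sigma(y)}(x)$. For large $B$, the score (2) lists the accepted labels group by group, followed by all other labels. Random groups and suitable cutoffs give the next theorem, proved in Appendix D.

**Theorem 4.** Let $d,J\ge1$, and let $C$ and $K$ be arbitrary.

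(a) For every distribution, some $f\in\mathcal F_{J(d+1)}$ satisfies
$$\mathsf{AUTKC}(f)\ge\frac1K\sum_{k\le K}\mathsf{Env}_d(k)-(1-\sin1)-\frac3J.$$

(b) For every $d$-solvable distribution, some $f\in\mathcal F_{J(d+1)+J^3}$ satisfies $\mathsf{Acc}_k(f)\ge\mathsf{Acc}^*_k-1/e-2/J$ for all $k\le K$.

Hence the constants $1-\sin 1$ and $1/e$ in Thms. 1 and 2 cannot be increased.

### 6.2 When the Gap Disappears

The lower bounds require both $K$ and $C/K$ to be large. Both requirements are necessary, as Appendix D shows.

**Theorem 5.** For every distribution, the following statements hold.

(a) Some $f\in\mathcal F_{2K}$ attains $\mathsf{Acc}^*_k$ for all $k\le K$.

(b) For all $d,J\ge1$, some $f$ of width at most $\big(\gamma_d(JC/K)^{d+1}\big)^J$ satisfies $\mathsf{AUTKC}(f)\ge\frac1K\sum_{k\le K}\mathsf{Env}_d(k)-2/J$. Here $\gamma_d\ge2$ depends only on $d$.

Part (a) is the ordered form of the cyclic polytope construction in [6].

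For a nonempty set $\mathcal P$ of pairs $(C,K)$, define the gap that bounded width cannot close:
$$\Gamma(\mathcal P)=\sup_d\ \inf_r\ \sup_{(C,K)\in\mathcal P}\ \sup_{\mathcal D}\Big[\frac1K\sum_{k\le K}\mathsf{Env}_d(k)-\max_{f\in\mathcal F_r}\mathsf{AUTKC}(f)\Big].$$
A distribution with a constant label shows that $\Gamma(\mathcal P)\ge0$. Thms. 1, 4(a) and 5 now give its exact value.

**Corollary 2.** If $\min\{K,C/K\}$ is bounded on $\mathcal P$, then $\Gamma(\mathcal P)=0$. Otherwise $\Gamma(\mathcal P)=1-\sin1$.

**Remark 4.** In [1], the rule $K\ge pC$ serves to control a generalization bound. Cor. 2 gives it a second role. When $K\to\infty$, it is necessary and sufficient for one model of bounded width to match the specialists on every distribution.

## 7 Conclusion

A Bayes optimal AUTKC score serves all cutoffs at once, but a model of bounded width cannot always come close, even when every cutoff is easy. The worst-case loss is exactly $1-\sin1$ for the area and $1/e$ for the worst cutoff. The threshold $T$ comes from Ramsey theory and is enormous. Our results therefore limit guarantees that are independent of the number of classes, and they make no claim about present benchmarks. We leave open how fast the required width grows with $C$, and what the exact gap is for a fixed small $d$.

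## References

[1] Z. Wang, Q. Xu, Z. Yang, Y. He, X. Cao, Q. Huang. Optimizing partial area under the top-k curve: Theory and practice. IEEE TPAMI; arXiv:2209.01398.

[2] M. Lapin, M. Hein, B. Schiele. Loss functions for top-k error: Analysis and insights. CVPR, 2016.

[3] F. Yang, S. Koyejo. On the consistency of top-k surrogate losses. ICML, 2020.

[4] J. Finocchiaro, R. Frongillo, E. Goodwill, A. Thilagar. Consistent polyhedral surrogates for top-k classification and variants. ICML, 2022.

[5] O. Weller, M. Boratko, I. Naim, J. Lee. On the theoretical limitations of embedding-based retrieval. arXiv:2508.21038.

[6] Z. Wang, H. Yin, L. Liu, H. Tong, Y. Song, G. Wong, S. See. $\mathbb R^{2k}$ is theoretically large enough for embedding-based top-k retrieval. arXiv:2601.20844.

[7] K. Bangachev, G. Bresler, J. Kogan, Y. Polyanskiy. Is dimensionality a barrier for retrieval models? arXiv:2605.23556.

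[8] B. Rozonoyer et al. Autoregressive ranking: Bridging the gap between dual and cross encoders. arXiv:2601.05588.

[9] D. Arvanitakis, V. Chatziafratis, Y. Luo. Provable accuracy collapse in embedding-based representations under dimensionality mismatch. arXiv:2605.03346.

[10] C. Lienkaemper. Using oriented matroids to find low rank structure in presence of nonlinearity. arXiv:2312.17365.

[11] C. Lee, M. Wang. Beyond the signs: Nonparametric tensor completion via sign series. NeurIPS, 2021.

[12] M. Bun, M. Juvekar. UPP$^{\rm cc}$ is not closed under intersection. arXiv:2610.37634.

[13] R. Bindua, H. Hatami, H. Karimi, R. Robere. Lower bounds for approximate sign rank. arXiv:2605.01038.

[14] L. Danzer, B. Grünbaum. Über zwei Probleme bezüglich konvexer Körper von P. Erdös und von V. L. Klee. Math. Z. 79, 1962.

[15] P. Dodos, K. Tyros, P. Valettas. Decompositions of finite high-dimensional random arrays. arXiv:2102.11102.

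[16] O. Kallenberg. Symmetries on random arrays and set-indexed processes. J. Theoret. Probab. 5, 1992.

[17] N. Alon, P. Frankl, V. Rödl. Geometrical realization of set systems and probabilistic communication complexity. FOCS, 1985.

[18] B. Chazelle, J. Friedman. A deterministic view of random sampling and its use in geometry. Combinatorica 10, 1990. See also J. Matoušek, *Lectures on Discrete Geometry*, Sec. 6.5.

[19] N. Alon, R. Livni, M. Malliaris, S. Moran. Private PAC learning implies finite Littlestone dimension. STOC, 2019.

## Appendix A: The Robust Obstruction

### A.1 Antipodal Sets (Proof of Lem. 1)

Let $Q$ be the convex hull of the points, and let $r'\le r$ be its dimension. Each set $(w_i+Q)/2$ lies in $Q$ and has a fraction $2^{-r'}$ of its $r'$-dimensional volume. The sets for $i$ and $j$ lie on opposite sides of the hyperplane $\langle u,\cdot\rangle=\langle u,w_i+w_j\rangle/2$, which does not contain $Q$. Their overlap has volume zero, so $q\le2^{r'}$. ∎

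### A.2 Realizable Tables (Proof of Lem. 2)

We use the following combination of Proposition 1.3 and Theorem 1.5 of [15].

**Fact.** Let $L\ge m$, let $\Omega$ be a finite set with $|\Omega|\ge2$, and let $\epsilon_0\in(0,1]$. There is $n$ with the following property. For every $\Omega$-valued random array $(A_H)$ indexed by the $m$-subsets of $[n]$, there are an $L$-subset $I\subseteq[n]$ and a Borel map $\psi:[0,1]^{m+1}\to\Omega$ such that the law of $(A_H)_{H\subseteq I}$ is within total variation distance $\epsilon_0$ of the law of
$$\big(\psi(\xi_0,\xi_{i_1},\dots,\xi_{i_m})\big)_{\{i_1<\dots<i_m\}\subseteq I}.$$
Here the $\xi_i$ are independent and uniform on $[0,1]$.

After rescaling, assume $\sum_\tau\max|g_\tau|\le1$ and $\delta\le1$. Set
$$q=2^r+1,\quad q'=\binom q2,\quad L=q+q'(m-1),\quad \rho=\frac{\delta}{4|V|^m},\quad \epsilon_0=\frac{\rho^{qq'}}2.$$
Take $n$ from the Fact with $\Omega=V^m$, and suppose that no suitable $\mu$ exists. There are finitely many tests and tables. By the minimax theorem, some random $r$-realizable table $F$ has expected payoff greater than $g^*+\delta$ on every test.

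**Step 1: a word that is not tame.** For $H=\{i_1<\dots<i_m\}$, put $A_H=(F(H\setminus\{i_\tau\},i_\tau))_{\tau\in[m]}$. Note that $i_\tau$ has type $\tau$ relative to $H\setminus\{i_\tau\}$.

Apply the Fact, and reorder the arguments of each coordinate of $\psi$. The entries $F(a,b)$ with $a\cup\{b\}\subseteq I$ and $b\notin a$ are then jointly $\epsilon_0$-close in law to
$$F'(a,b)=\chi_{\tau(a,b)}(\xi_0,\xi_a,\xi_b),$$
where $\xi_a=(\xi_i)_{i\in a}$ and $\chi=(\chi_1,\dots,\chi_m):[0,1]^{m+1}\to V^m$ is Borel.

Since $L\ge2m-1$, the set $I$ contains a test. On this test $F'$ has expected payoff at least $g^*+\delta-2\epsilon_0\ge g^*+\delta/2$. By linearity of expectation, this equals the expected payoff of the word $\chi$ evaluated at one uniform point of $[0,1]^{m+1}$.

Every word has payoff at most $g^*+2$, so $\chi$ fails to be tame with probability at least $\delta/4$. Hence some word $v$ that is not tame has $\mathbb P[\chi=v]\ge\rho$. Let $\tau_1<\dots<\tau_5$ be indices witnessing that $v$ is not tame.

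**Step 2: a configuration.** Arrange points $b_1<\dots<b_q$ in a line. For each pair $i<j$, form a set $a_{ij}$ of $m-1$ new points as follows:

- put $\tau_1-1$ points before $b_1$;
- put $\tau_2-\tau_1$ points just before $b_i$, and $\tau_3-\tau_2$ just after it;
- put $\tau_4-\tau_3$ points just before $b_j$, and $\tau_5-\tau_4$ just after it;
- put $m-\tau_5$ points after $b_q$.

There are $L$ distinct points in total, and we identify them with $I$ in increasing order. Then $\tau(a_{ij},b_l)$ equals $\tau_1,\tau_2,\tau_3,\tau_4,\tau_5$ in the cases $l<i$, $l=i$, $i<l<j$, $l=j$, $l>j$, respectively.

**Step 3: the configuration occurs.** Let $E(\xi_0,\zeta,\xi)$ be the indicator of $\chi(\xi_0,\zeta,\xi)=v$. The $q'$ vectors $\xi_{a_{ij}}$ and the $q$ variables $\xi_{b_l}$ are independent. Repeated use of Jensen's inequality gives
$$\mathbb E\prod_{i<j}\prod_l E(\xi_0,\xi_{a_{ij}},\xi_{b_l})\ \ge\ \Big(\mathbb E\prod_{i<j}E(\xi_0,\xi_{a_{ij}},\xi_{b_1})\Big)^q\ \ge\ \rho^{qq'}>\epsilon_0.$$
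So, with probability greater than $\epsilon_0$, we have $F'(a_{ij},b_l)=v_{\tau(a_{ij},b_l)}$ for all $i<j$ and all $l$. The same event therefore has positive probability for $F$.

On this event, vectors realizing $F$ satisfy
$$\langle u_{a_{ij}},w_{b_i}\rangle>\langle u_{a_{ij}},w_{b_l}\rangle>\langle u_{a_{ij}},w_{b_j}\rangle\qquad(l\ne i,j).$$
As $q>2^r$, this contradicts Lem. 1. ∎

## Appendix B: The Lifting Construction (Proof of Lem. 3)

**Step 1: coprime weights.** Choose an integer $D'\ge4/\delta$ and distinct positive integers $e_{ab}$ with $|e_{ab}/D'-\nu(a,b)|\le\delta/4$. Following Gödel's device, put $E=(\max e_{ab})!$, $\kappa_{ab}=1+Ee_{ab}$ and $D=ED'$. Then $|\kappa_{ab}/D-\nu(a,b)|\le\delta/2$.

The $\kappa_{ab}$ are pairwise coprime. Indeed, a prime dividing two of them divides $E(e_{ab}-e_{a'b'})$ and hence $E$, which is impossible. Define
$$\alpha_a=\prod_b\kappa_{ab},\qquad\beta_b=\prod_a\kappa_{ab},\qquad P=\prod_{a,b}\kappa_{ab},$$
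so that $\gcd(\alpha_a,\beta_b)=\kappa_{ab}$.

**Step 2: the matrix.** Write $\mathbb I(t)=\{0,\dots,t-1\}$. For a large integer $S\ge P$, let $X_a$ be a copy of $\mathbb I(S)\times\mathbb I(S^3)$, and let $Y_b$ be a copy of $\mathbb I(\beta_bS^2)\times\{-S^3,\dots,2S^3\}$. For $x\in X_a$ and $y\in Y_b$, set
$$\Lambda(x,y)=\alpha_a(y_1-x_1)-\beta_b(y_2-x_2).$$
This is the inner product of $(\alpha_a,-\alpha_ax_1,-1,x_2)$ with the label feature vector $(y_1,1,\beta_by_2,\beta_b)$. It vanishes exactly when
$$y-x=j\,(\beta_b,\alpha_a)/\kappa_{ab}\quad\text{for some }j\in\mathbb Z.\tag{3}$$
The condition $0\le y_1<\beta_bS^2$ allows exactly $\kappa_{ab}S^2$ consecutive values of $j$, the first of which lies in $(-S,0]$. For these values $|y_2-x_2|\le\alpha_aS^2\le S^3$, so $y_2$ is in range. Hence $|N_b(x)|=\kappa_{ab}S^2$.

**Step 3: the random elements.** Draw independent uniform variables $s\in\mathbb I(S)$, $t\in\mathbb I(S^3)$, $\omega\in\mathbb I(P)$ and $\omega'\in\mathbb I(S^2)$. For all $a$ and $b$, put
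$$\mathbf x_a=\Big(s-\frac{\omega P}{\alpha_a},\ t-\omega'\alpha_a\Big),\qquad \mathbf y_b=\Big(s+\omega'\beta_b,\ t+\frac{\omega P}{\beta_b}\Big).$$
Fix $a,b$ and write $\kappa=\kappa_{ab}$. The pair $(\mathbf x_a,\mathbf y_b)$ satisfies (3) with
$$j=\kappa\omega'+\bar\kappa\omega,\qquad \bar\kappa=\frac{P\kappa}{\alpha_a\beta_b}=\prod_{a'\ne a,\ b'\ne b}\kappa_{a'b'}.$$
We now make three estimates in total variation.

- Since $\bar\kappa$ is coprime to $\kappa$ and $\kappa\mid P$, the residue $\bar\kappa\omega\bmod\kappa$ is uniform. Given $\omega$, the quotient $\lfloor j/\kappa\rfloor$ is uniform on a translate of $\mathbb I(S^2)$ by at most $P^2$. So $j$ is within $P^2/S^2$ of uniform on $\mathbb I(\kappa S^2)$.
- Given $(\omega,\omega')$, the point $\mathbf x_a$ is uniform on a translate of $X_a$ by at most $(P^2,PS^2)$. So it is within $2P^2/S$ of uniform on $X_a$.
- For each $x\in X_a$, the allowed interval of $j$ is a translate of $\mathbb I(\kappa S^2)$ by less than $S$. The two uniform laws differ by at most $1/S$.

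Together these give (ii) once $S\ge4P^2/\delta$. If some $\mathbf x_a$ or $\mathbf y_b$ falls outside its set, replace it by a fixed element of that set. This map preserves the target law in (ii), so it does not increase the distance.

**Step 4: the sizes.** Replace each label by $\lceil K/(DS^2)\rceil$ identical copies, and let $\mathbf y_b$ choose a uniform copy. Property (ii) is preserved. As $K\to\infty$, we have $|N_b(x)|/K\to\kappa_{ab}/D$, and the number of labels is $O(K)$.

Thus, for a large $T$ and all $K\ge T$, property (i) holds and there are at most $TK$ labels. Add labels with feature vector $(0,0,1,0)$ until there are $C$. These have $\Lambda=-1$ at every $x$. ∎

## Appendix C: Lower Bounds

### C.1 The Hard Distribution (Proof of Thm. 3)

Apply Lem. 2 to $g_\tau(j)=p_\tau G_j-\theta_\tau z_j$ with tolerance $\epsilon/2$. This gives $n$ and $\mu$. Define
$$\nu(a,b)=\theta_\tau\,\mu(b_\tau=b\mid a),\qquad\tau=\tau(a,b),$$
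with $\nu(a,b)=0$ when $a$ has probability zero.

Apply Lem. 3 with a small $\delta$, and increase $T$ so that $1/K\le\delta$. Constants in $O(\cdot)$ below depend only on the profile, the cutoffs, the prices and $n$. All of these are fixed before $\delta$. Number the labels so that $Y_b$ precedes $Y_{b'}$ whenever $b<b'$.

**The distribution.** Draw $a$ from its marginal under $\mu$, and draw $x$ uniformly from $X_a$. Call $y\in N_b(x)$ a *neighbor* of $x$ of type $\tau(a,b)$. By (i), each $x$ of positive probability has $(\theta_\tau+O(\delta))K$ neighbors of type $\tau$.

Order the labels at $x$ as follows. The neighbors come first, by decreasing $p_\tau/\theta_\tau$. The other labels follow, by increasing $|\Lambda(x,y)|$. All remaining ties are broken by increasing $y$.

Put $\tilde\eta(x)_y=p_\tau/(\theta_\tau K)$ on neighbors of type $\tau$, and zero elsewhere. This vector is nonincreasing along the order and has total mass $1+O(\delta)$. Normalize it, and mix it with weight $\delta$ with a probability vector that strictly decreases along the order. The result $\eta(x)$ strictly decreases along the order, and $\|\eta(x)-\tilde\eta(x)\|_1=O(\delta)$.

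**Proof of (a).** Let $w_y$ consist of $1,y,\dots,y^m$ and the ten quadratic monomials in the four label features. For every polynomial $Q$ of degree at most $m$ and every $B$, the function $Q(y)-B\Lambda(x,y)^2$ is linear in $w_y$.

Suppose that $k$ is at most the number of neighbors of $x$. The first $k$ labels then form a union of whole types and an initial part of one more type. Along the neighbors, the type is nondecreasing in $y$, so membership in this set changes at most $m$ times. Choose $Q$ positive on the set and negative on the other neighbors, and take $B$ large.

For larger $k$, use $-y-C\Lambda(x,y)^2$. In both cases the first $k$ labels score strictly above all others.

**Proof of (b).** The neighbors with types in $U$ number at most $(c_j+O(\delta))K$, and their $\tilde\eta$-mass is $\sum_{\tau\in U}p_\tau+O(\delta)$. Removing $O(\delta K)$ of them leaves at most $\lceil c_jK\rceil$ labels and loses mass $O(\delta)$.

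**Proof of (c).** We may assume that $f$ has no ties. Let $\mathrm{bin}(x,y)$ be the least $j\in[R]$ with $\pi_{f(x)}(y)\le\lceil c_jK\rceil$, or $R+1$ if there is none. Then
$$\mathsf W(f)=\mathbb E_x\sum_y\eta(x)_y\,G_{\mathrm{bin}(x,y)}.$$
Bin $j\le R$ holds at most $(c_j-c_{j-1})K+1$ labels. Hence the sum of $z_{\mathrm{bin}(x,y)}/K$ over the neighbors of $x$ is at most $Z+O(\delta)$. Adding and subtracting this sum gives
$$\mathsf W(f)\le Z+\mathbb E_x\,\frac1K\sum_b\sum_{y\in N_b(x)}\frac{g_{\tau(a,b)}(\mathrm{bin}(x,y))}{\theta_{\tau(a,b)}}+O(\delta).$$

Define the random table $F(a,b)=\mathrm{bin}(\mathbf x_a,\mathbf y_b)$. It is always $r$-realizable, through the vectors $\phi(\mathbf x_a)$ and $w_{\mathbf y_b}$ of $f$. By (i) and (ii), the expectation above equals, up to $O(\delta)$,
$$\mathbb E_a\sum_b\frac{\nu(a,b)}{\theta_{\tau(a,b)}}\,\mathbb E_F\,g_{\tau(a,b)}(F(a,b))=\mathbb E_F\,\mathbb E_\mu\sum_\tau g_\tau(F(a,b_\tau))\le g^*+\frac\epsilon2.$$
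Taking $\delta$ small proves (b) and (c). ∎

### C.2 Periodic Profiles (Proof of Cor. 1)

Let $M=\lceil8R/\epsilon\rceil$, and use $M$ consecutive blocks of $R+1$ types. In each block, the $\ell$-th type, for $\ell\le R$, has size $(c_\ell-c_{\ell-1})/M$ and mass $(h_\ell-h_{\ell-1})/M$. The last type has mass zero and size $1/(M\min_{j\le R}z_j)$.

Fix a tame word. Every block has payoff at most $1/M$, and there are three cases.

**Case 1: the last type has a bin in $[R]$.** Its price is at least $1/M$, so the block has payoff at most $0$.

**Case 2: the last type has bin $R+1$, and the block uses at most one bin $j\in[R]$.** The payoff is $1/M$ times a partial sum of the numbers $(h_\ell-h_{\ell-1})G_j-(c_\ell-c_{\ell-1})z_j$. Since the slopes are nonincreasing, the positive numbers form an initial segment. By (1), the payoff is at most $\lambda/M$.

**Case 3: the last type has bin $R+1$, and the block uses at least two bins in $[R]$.** Suppose that five such blocks have the same smallest bin $j$. Select bin $j$ in the second block and bin $R+1$ in the fourth. In each of the other three, select a bin strictly between them. This contradicts tameness, so there are at most $4R$ such blocks.

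The total payoff is therefore at most $\lambda+4R/M\le\lambda+\epsilon/2$. Apply Thm. 3 with tolerance $\epsilon/2$. In part (b), let $U$ consist of the first $j$ types of every block. ∎

### C.3 The Constant 1 − sin 1 (Proof of Thm. 1)

Define $h,z:[0,1]\to[0,1]$ by
$$h(\sin u)=\cos(1-u),\qquad z(1-\cos u)=\sin(1-u)\qquad(0\le u\le1),$$
with $h=1$ on $[\sin1,1]$ and $z=0$ on $[1-\cos1,1]$.

The function $z$ is nonincreasing. On $[0,\sin1]$ we have $h(t)=\sqrt{1-t^2}\,\cos1+t\sin1$, whose derivative vanishes at $\sin1$. So $h$ is concave and nondecreasing. We claim that
$$h(t)(1-s)-t\,z(s)\le\cos1\qquad(s,t\in[0,1]).\tag{4}$$
This is clear if $s\ge1-\cos1$. Also, the left side does not increase with $t$ beyond $\sin1$. In the remaining case, write $t=\sin u'$ and $s=1-\cos u$. The left side becomes
$$\cos(1-u')\cos u-\sin u'\sin(1-u)=\cos1\,\cos(u-u')\le\cos1.$$
Substitution also gives
$$\int_0^1h=\frac{\sin1+\cos1}2+1-\sin1,\qquad\int_0^1z=\frac{\sin1-\cos1}2.$$

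Apply Cor. 1 with tolerance $\epsilon/4$, with $R=\lceil6/\epsilon\rceil$ and $\lambda=\cos1$, and with
$$c_j=j/R,\qquad h_j=h(c_j),\qquad G_j=1-c_{j-1},\qquad z_j=z(c_{j-1})+1/R\qquad(j\in[R]).$$
Setting $h_0=0$ only increases the first slope, so the slopes are nonincreasing. Condition (1) follows from (4). Moreover, $Z\le\int_0^1z+2/R$ and $d=O(\epsilon^{-3})$.

Here $\mathsf W(f)$ is the right Riemann sum of the nondecreasing function $t\mapsto\mathsf{Acc}_{\lceil tK\rceil}(f)$, whose integral is $\mathsf{AUTKC}(f)$. Hence $0\le\mathsf W(f)-\mathsf{AUTKC}(f)\le1/R$ for every score function. It follows that, for all $f\in\mathcal F_r$,
$$\mathsf{AUTKC}(f)\le\frac{\sin1+\cos1}2+\frac2R+\frac\epsilon4,\qquad \mathsf{AUTKC}^*\ge\int_0^1h-\frac1R-\frac\epsilon4.$$
Subtracting the two bounds proves the theorem. They also give the numbers in Remark 1. ∎

### C.4 The Worst Cutoff (Proof of Thm. 2)

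**The constant $1/e$.** Let $R\ge2$ and $\rho=1-1/R$. For a large $B$ and $j\in[R]$, set
$$c_j=B^{j-R},\qquad h_j=\rho^{R-j},\qquad G_j=\rho^{j-1},\qquad z_j=\frac1{Bc_j},\qquad\lambda=\rho^{R-1}.$$
The slopes are nonincreasing when $B$ is large. If $\ell\le j$, then $h_\ell G_j\le\lambda$. If $\ell>j$, then $c_\ell z_j\ge1$. So (1) holds. Furthermore, $Z\le R/B$ and
$$\sum_{j=1}^R(G_j-G_{j+1})h_j=(R-1)(1-\rho)\rho^{R-1}+\rho^{R-1}=\lambda+\rho^R.$$
Apply Cor. 1 with tolerance $\epsilon/4$. A weighted average of the regrets at the $R$ cutoffs is then at least $\rho^R-R/B-\epsilon/2$. Since $\rho^R\to1/e$, it suffices to take $R$ and then $B$ large.

**Width 16.** Take $R=2$, $B\ge4$, $c_1=B^{-2}$, $(G_1,G_2)=(1,\frac12)$ and $(z_1,z_2)=(B,\frac1B)$, so that $Z\le2/B$. With $\theta=(1-c_1)/3$, use five types with
$$\text{sizes }(\theta,c_1,\theta,B,\theta),\qquad\text{masses }\big(\tfrac14,\tfrac14,\tfrac14,0,\tfrac14\big).$$
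A word has payoff at most $0$ if an odd type is in bin 1, or if type 4 is in bin 1 or 2. Any other tame word differs from $(2,1,2,3,2)$, so it has $v_2\ge2$ or an odd type in bin 3. In both cases its payoff is at most $\frac12$.

Apply Thm. 3 with tolerance $\epsilon/4$. Every $f\in\mathcal F_r$ has $\mathsf W(f)\le\frac12+\frac2B+\frac\epsilon4$. By (b), with $U=\{2\}$ and $U=\{1,2,3,5\}$, the Bayes value of $\mathsf W$ is at least $\frac58-\frac\epsilon4$. Taking $B\ge4/\epsilon$ finishes the proof. ∎

## Appendix D: Upper Bounds

### D.1 Bounded K or Bounded C/K (Proof of Thm. 5)

**(a)** Let $y_1,\dots,y_K$ be the most probable labels at $x$, in order. Choose $Q$ of degree less than $K$ with $Q(y_i)=-i$. For large $B$, the polynomial $Q(y)-B\prod_i(y-y_i)^2$ ranks these labels first and in order. Its constant term does not affect the ranking, so $w_y=(y,\dots,y^{2K})$ suffices.

**(b)** If $K\le J$, use (a). Otherwise we use the cutting lemma [18]. It states that, for $C$ hyperplanes in $\mathbb R^{d+1}$ and $1<t<C$, the space can be divided into at most $\gamma_dt^{d+1}$ convex cells whose interiors each meet at most $C/t$ of the hyperplanes.

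For $j\in[J]$, let $k_j=\lceil jK/J\rceil$. Take $f^j\in\mathcal F_d$ without ties that attains $\mathsf{Env}_d(k_j)$, and define $S_j$ and $\vartheta_j$ as in Sec. 6.1. Apply the cutting lemma with $t=JC/K$ to the hyperplanes $\{(u,\vartheta):\langle u,w^j_y\rangle=\vartheta\}$.

The point $(\phi^j(x),\vartheta_j(x))$ lies on none of them. Move it slightly into the interior of a cell, without crossing a hyperplane. Consider the labels $y$ with $\langle u,w^j_y\rangle>\vartheta$ somewhere in this interior. This set depends only on the cell and contains $S_j(x)$. It has at most $k_j+K/J$ elements, because the hyperplane of each additional label meets the interior.

Partition $\mathcal X$ according to the $J$ cells of each instance. On each part, let $f$ rank the labels without ties by their probability given that part. One coordinate per part suffices, which gives the stated width.

Let $\Delta=\lfloor2K/J\rfloor$. Each $k\le K$ has some $j$ with $k\le k_j<k+K/J$. On each part, the corresponding set has at most $k+\Delta$ labels, so $\mathsf{Acc}_{k+\Delta}(f)\ge\mathsf{Env}_d(k_j)\ge\mathsf{Env}_d(k)$. Summing over $k\le K-\Delta$ proves the claim. ∎

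### D.2 The Area (Proof of Thm. 4(a))

If $K\le J$, use Thm. 5(a). Otherwise set $k_j=\lceil K\sin(j/J)\rceil$, and let $f^j$ attain $\mathsf{Env}_d(k_j)$. Use the score (2) with independent uniform groups $\sigma(y)$.

A true label at position $i$ contributes at least $1-(i-1)/K$ to AUTKC, and it never contributes a negative amount. Fix $x$ and $y\in S_j(x)$, and condition on $\sigma(y)=j$. The expected number of other accepted labels in groups $1,\dots,j$ is at most
$$\frac1J\sum_{i\le j}k_i\le1+\frac KJ\sum_{i\le j}\sin\frac iJ\le K\Big(1-\cos\frac jJ+\frac2J\Big).$$
So the conditional expected contribution of $y$ is at least $\cos(j/J)-2/J$. Since $\mathsf{Env}_d$ is nondecreasing and takes values in $[0,1]$,
$$\begin{aligned}\mathbb E_\sigma\,\mathsf{AUTKC}(f)&\ge\frac1J\sum_j\mathsf{Env}_d(k_j)\cos\frac jJ-\frac2J\\&\ge\sum_j\mathsf{Env}_d(k_j)\Big(\sin\frac jJ-\sin\frac{j-1}J\Big)-\frac3J\\&\ge\int_0^{\sin1}\mathsf{Env}_d(\lceil tK\rceil)\,dt-\frac3J.\end{aligned}$$
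The same integral over $[0,1]$ equals $\frac1K\sum_{k\le K}\mathsf{Env}_d(k)$, and the omitted part is at most $1-\sin1$. Some $\sigma$ achieves at least the expectation. ∎

### D.3 The Worst Cutoff (Proof of Thm. 4(b))

Ignore instances of probability zero. Let $k_j$ be the least $k\le K$ with $\mathsf{Acc}^*_k\ge e^{(j-1)/J-1}$, or $K$ if there is none. By solvability, we can take $S_j(x)$ to be the set of the $k_j$ most probable labels. These sets are nested.

Call a label *heavy* if its marginal probability exceeds $J^{-3}$. There are fewer than $J^3$ heavy labels. Give each its own coordinate, so that its group in (2) may depend on $x$. Assign it to the first $j$ with $y\in S_j(x)$, or to $J$ if there is none. Assign all other labels to independent uniform groups.

Let $A_j$ be the probability under $\mathcal D$ that the true label is accepted in one of the groups $1,\dots,j$. Each label that is not heavy contributes an independent term between $0$ and its marginal probability. Each heavy label contributes a constant, at least as large as under any fixed assignment. Hence
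$$\mathbb E_\sigma A_j\ge\frac1J\sum_{i\le j}\mathsf{Acc}^*_{k_i},\qquad\mathrm{Var}_\sigma A_j\le\frac1{4J^3}.$$
By Chebyshev's inequality and a union bound, some $\sigma$ satisfies $A_j\ge\mathbb E_\sigma A_j-1/J$ for all $j$.

Fix $k\le K$, and let $j$ be the number of $i\in[J]$ with $e^{(i-1)/J-1}\le\mathsf{Acc}^*_k$. Then $\mathsf{Acc}^*_k\le e^{j/J-1}$, which settles the case $j=0$.

If $j\ge1$, then $k_j\le k$. All labels accepted in groups $1,\dots,j$ lie in $S_j(x)$, so their positions are at most $k$. Therefore
$$\mathsf{Acc}_k(f)\ge A_j\ge\frac1J\sum_{i\le j}e^{(i-1)/J-1}-\frac1J\ge e^{j/J-1}-\frac1e-\frac2J\ge\mathsf{Acc}^*_k-\frac1e-\frac2J.\qquad∎$$
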